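\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{notation}[proposition]{Notation}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Dev}{Dev}

\begin{document}

\title{A Sharp Consistency Threshold for the Maximum Likelihood Estimator in the Admixture Model with Weakly Differentiated Populations}
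\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the unsupervised Admixture Model, the ancestries of $N$ individuals and the allele frequencies of $K$ populations at $M$ markers are estimated jointly. Closely related populations are commonly expected to become distinguishable once enough markers are typed.

This study shows that the global maximum likelihood estimator (MLE) does not behave in this way. We consider independent bi-allelic markers with $M\gg N\log N$, allele frequencies bounded away from $0$ and $1$, and non-degenerate, asymptotically Gaussian drift of size $F$. For every $K\ge2$ there is a constant $f_c\in(0,\infty)$, depending on the design, such that the MLE recovers the ancestries up to a linear reparametrization if $\lim NF>f_c$, and fails to do so if $\lim NF<f_c$, however fast $M$ grows. In contrast, principal component analysis and a suitable local maximum of the likelihood are consistent whenever $0<\lim NF<\infty$. If the ancestral allele frequencies are close to $1/2$, we determine the threshold exactly and show that the MLE replaces each axis of ancestry that is too weak by a single individual. For $K$ independently drifted groups of $n$ unadmixed individuals and ancestral frequency $1/2$, the threshold is $nF=\log2-1/2$.
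\end{abstract}

\section{Introduction}

The Admixture Model of \citet{pritchard2000} is a standard tool for describing population structure. Each of $N$ individuals draws its alleles at $M$ markers from $K$ populations, in proportions that are called its ancestry. In the unsupervised setting, both the ancestries and the allele frequencies are unknown, and programs such as ADMIXTURE \citep{alexander2009} aim to compute their joint maximum likelihood estimator (MLE). A basic question is how much data this estimator needs.

For known allele frequencies, or frequencies taken from a reference sample, limit theorems and tests were given by \citet{pfaff2004}, \citet{pfaffelhuber2022} and \citet{dette2026}. In the unsupervised setting, the parameters are in general determined only up to a linear transformation \citep{cabreros2019,vanwaaij2022,heinzel2025range}. The starting point of the present work is \citet{heinzel2025}, who studied consistency of the non-unique MLE as $M,N\to\infty$, as well as central limit theorems when all but finitely many parameters are known. In these limit theorems, the differences between the populations stay fixed. Hence, they do not tell us which differences can be resolved with given $M$ and $N$.

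For principal component analysis (PCA), the answer is known. Building on \citet{baik2005}, \citet{patterson2006} located a phase change at $F_{ST}=1/\sqrt{MN}$ for two groups of equal size; see also \citet{bryc2013}. Thus, a small $F_{ST}$ can be compensated by more markers. The same advice is given to users of ADMIXTURE \citep[Section 2.4]{manual2015}. In simulations, \citet{alexander2011} found the unsupervised estimates to be biased for small $F_{ST}$, and reported that more markers reduce the bias. To our knowledge, the threshold of the MLE itself has not been determined.

We prove that, for $M\gg N\log N$ and under a standard model of drift, the MLE has a sharp threshold at $F_{ST}$ of order $1/N$. The number of markers does not enter, so the threshold exceeds that of PCA by a factor of order $\sqrt{M/N}$. The mechanism is easiest to see at allele frequency $1/2$. Fitting a true axis of ancestry with signal strength $\theta$ raises the log-likelihood by $(1+\theta)/2$ per marker on average, as Wilks' theorem predicts. Giving one arbitrary individual a population of its own raises it by $\log4$ at each marker where this individual is homozygous, that is, by $\log2$ on average. The second fit is better if $\theta<2\log2-1$.

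The main work is to compare the truth with all other ancestry matrices. We reduce this comparison to a variational problem, which yields a sharp threshold for every $K$ and every frequency spectrum bounded away from $0$ and $1$. For spectra concentrated near $1/2$, we solve the variational problem by means of a sharp inequality for binomial likelihood ratios, and find that single individuals are the worst competitors. The failure is an incidental parameter effect in the sense of \citet{neyman1948}. For general spectra, it is caused by the positive sign of the Bartlett correction for the binomial distribution \citep{williams1976}. The role of leverages in the normal approximation goes back to \citet{huber1973}.

Section \ref{sec:model} defines the model and Section \ref{sec:main} states the results. Section \ref{sec:app} translates them into sample sizes. The proofs are given in Section \ref{sec:proof}.

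\section{Admixture Model}\label{sec:model}

Throughout, $K\ge2$ is fixed and $d:=K-1$. We write $\mathbb S^K$ for the set of probability vectors of length $K$, $\one$ for a vector of ones and $e_i$ for a unit vector. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

\begin{definition}[Admixture Model]
Let $\mathcal Q$ be the set of $N\times K$ matrices $q$ with rows $q_i\in\mathbb S^K$, and let $p_m$ denote the columns of $p\in[0,1]^{K\times M}$. For true parameters $(q^0,p^0)$ and $c^0:=q^0p^0$, the genotypes $X_{i,m}\sim\Bin(2,c^0_{i,m})$ are independent. Up to a constant, the log-likelihood is
\[
L(q,p):=\sum_{i=1}^N\sum_{m=1}^M\ell(X_{i,m},\langle q_i,p_m\rangle),\qquad \ell(x,c):=x\log c+(2-x)\log(1-c),
\]
where $0\log0=0$. An MLE $(\hat Q,\hat P)$ is any global maximizer of $L$ on $\mathcal Q\times[0,1]^{K\times M}$. The maximal value is $\hat L_K$, and $\hat L_1$ is the maximal value for a single population.
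\end{definition}

The likelihood does not change if $(q,p)$ is replaced by $(qS,S^{-1}p)$. We therefore measure errors in a way that ignores such transformations, which include label switching.

\begin{definition}[Error and leverage]
For $q\in\mathcal Q$, let $\bar q$ be the mean of its rows and let $\tilde q$ have rows $q_i-\bar q$. Let $\Pi_q$ be the orthogonal projection of $\R^N$ onto the column space of $\tilde q$, which has dimension at most $d$, and let $\Pi_0:=\Pi_{q^0}$. We define
\[
\err(q):=\min_{S\in\R^{K\times K}}\frac1N\|qS-q^0\|_F^2=\frac1N\|(I-\Pi_q)\tilde q^0\|_F^2,\qquad h_i(q):=(\Pi_q)_{ii}.
\]
An estimator is \emph{consistent} if its error tends to $0$ in probability. We call $h_i(q)$ the \emph{leverage} of individual $i$.
\end{definition}

A lower bound on $\err(\hat Q)$ means that no linear transformation of $\hat Q$ is close to the truth. The leverage is the largest share that individual $i$ contributes to the sum of squares of a linear combination of the columns of $\tilde q$.

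\section{Main Results}\label{sec:main}

All limits are taken as $N\to\infty$. The quantities $M,F,q^0,p^0$ are deterministic and may depend on $N$. Statements about the MLE hold simultaneously for all maximizers.

\begin{assumption}\label{ass}
There are $\epsilon\in(0,1/2)$, a probability measure $\mu$ on $[\epsilon,1-\epsilon]$, and $K\times K$ matrices $\Sigma\succ0$ and $\Gamma$ such that:
\begin{itemize}
\item[(A1)] $M/(N\log N)\to\infty$.
\item[(A2)] $N^{-1}(\tilde q^0)^\top\tilde q^0\to\Gamma$, and $\Gamma$ has rank $d$.
\item[(A3)] $p^0_m=\alpha_m\one+\sqrt{F\alpha_m(1-\alpha_m)}\,\xi_m$, where $\alpha_m$ and all entries of $p_m^0$ lie in $[\epsilon,1-\epsilon]$. The empirical distribution of $(\alpha_m,\xi_m)_{m\le M}$ converges weakly to $\mu\otimes\mathcal N(0,\Sigma)$, and $M^{-1}\sum_m|\xi_m|^4$ is bounded.
\item[(A4)] $NF\to f\in[0,\infty]$.
\end{itemize}
\end{assumption}

Here, $\alpha_m$ is the ancestral allele frequency and $\mu$ is its spectrum. For $\Sigma=I$, condition (A3) describes the usual models of drift \citep{balding1995,nicholson2002} for common variants and small $F=F_{ST}$. A general $\Sigma$ allows for shared drift. The true ancestries may lie in the interior or on the boundary of the simplex. By (A2), their leverages are $O(1/N)$.

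\begin{notation}\label{not}
Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the non-zero eigenvalues of $2\Sigma\Gamma$, and set
\[
\theta_j:=f\lambda_j,\qquad \Theta_N:=2F\,\tilde q^0\,\Sigma\,(\tilde q^0)^\top,\qquad \kappa:=\epsilon(1-\epsilon).
\]
The $d$ largest eigenvalues of $\Theta_N$ converge to $\theta_1,\dots,\theta_d$. We call the corresponding eigenvectors the \emph{axes of ancestry}. Let $\alpha\sim\mu$ and, given $\alpha$, let $X_1,X_2,\dots$ be independent and $\Bin(2,\alpha)$ distributed. We define
\[
\Dev_n:=2\,\E\max_{c\in[0,1]}\sum_{j=1}^n\big(\ell(X_j,c)-\ell(X_j,\alpha)\big),\qquad \theta_*:=\sup_{n\ge1}\Dev_n-1.
\]
A direct calculation gives $\Dev_1-1=\int\vartheta\,d\mu$, where
\[
\vartheta(\alpha):=-4\alpha\log\alpha-4(1-\alpha)\log(1-\alpha)-8\alpha(1-\alpha)\log2-1.
\]
Finally, $\rho:=\vartheta(1/2)=2\log2-1=0.38629\ldots$
\end{notation}

The first theorem determines when the MLE is consistent, except at one critical value of $f$.

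\begin{theorem}[Sharp threshold]\label{th:threshold}
Let Assumption \ref{ass} hold. There is a constant $f_c$, which depends only on $\mu$ and $(\lambda_1,\dots,\lambda_d)$ and satisfies
\[
0<\theta_*\le f_c\lambda_d\le1/\kappa-1,
\]
such that the following holds.
\begin{itemize}
\item[(i)] If $f>f_c$, then $\err(\hat Q)\to0$ in probability.
\item[(ii)] If $f<f_c$, then there is $\delta>0$ with
\[
\mathbb P\Big(\err(\hat Q)\ge\delta\ \text{ and }\ \max_ih_i(\hat Q)\ge\delta\Big)\to1.
\]
\end{itemize}
\end{theorem}

A variational formula for $f_c$ is given in \eqref{eq:fc}. For ancestral frequencies near $1/2$, we can evaluate it and describe what the MLE does below the threshold.

\begin{theorem}[Exact threshold and form of the MLE]\label{th:exact}
There is an absolute constant $\delta_0>0$ with the following property. Let Assumption \ref{ass} hold with $f<\infty$, and let $\mu$ be supported in $[1/2-\delta_0,1/2+\delta_0]$. Put $\theta_c:=\int\vartheta\,d\mu$.
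\begin{itemize}
\item[(i)] We have $f_c\lambda_d=\theta_c$, and in probability
\[
\frac2M\big(\hat L_K-\hat L_1\big)\to\sum_{j=1}^d\big(1+\max\{\theta_j,\theta_c\}\big).
\]
\item[(ii)] Suppose that no $\theta_j$ equals $\theta_c$, and that exactly $k$ of them are smaller than $\theta_c$. Let $\Pi^{>}$ be the projection onto the $d-k$ leading axes of ancestry. Then there is a random set $\hat J$ of $k$ individuals such that, in probability,
\[
\Big\|\Pi_{\hat Q}-\Pi^{>}-\sum_{i\in\hat J}e_ie_i^\top\Big\|\to0.
\]
\item[(iii)] Suppose that $\theta_1<\theta_c$. After relabelling the populations, the rows $\hat Q_i$, $i\in\hat J$, converge in probability to the vertices $e_1,\dots,e_{K-1}$ of $\mathbb S^K$. Moreover, $\sum_{i\notin\hat J}|\hat Q_i-\hat b|^2\to0$ in probability, where $\hat b$ is the mean row of $\hat Q$.
\end{itemize}
\end{theorem}

Thus, each axis is either recovered or lost completely. In case (iii), the MLE declares $K-1$ individuals to be unadmixed members of $K-1$ different populations and gives the same ancestry to everybody else. The case $F=0$ is included. If the data come from one population with allele frequencies $1/2$, then twice the log-likelihood ratio per additional allele frequency tends to $2\log2$, and not to the value $1$ suggested by Wilks' theorem.

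The last theorem shows that the failure is not due to a lack of information. Its second part is standard and is included for comparison.

\begin{theorem}[Consistent estimators below the threshold]\label{th:local}
Let Assumption \ref{ass} hold with $0<f<\infty$.
\begin{itemize}
\item[(i)] There is an estimator $(\check Q,\check P)$ which is a local maximizer of $L$ with probability tending to one and satisfies $\err(\check Q)\to0$ in probability.
\item[(ii)] The projection onto the $d$ leading left singular vectors of the column-centred genotype matrix differs from $\Pi_0$ by $o_P(1)$ in operator norm.
\end{itemize}
\end{theorem}

For $0<f<f_c$, the likelihood therefore has a consistent local maximum and an inconsistent global maximum. Such behaviour is known from constructed examples \citep{ferguson1982}. Here, it occurs in a correctly specified model in everyday use.

\section{Application to Study Design}\label{sec:app}

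Consider $K$ groups of $n$ unadmixed individuals and independent drift, that is, $\Sigma=I$. Then $\Gamma=K^{-1}(I-\one\one^\top/K)$ and $\theta_1=\dots=\theta_d=\lim2nF$. For ancestral frequency $1/2$, Theorem \ref{th:exact} places the threshold at
\[
nF=\log2-\tfrac12\approx0.193.
\]
Above it, the MLE is consistent. Below it, Theorem \ref{th:exact}(iii) applies. For $F=10^{-3}$ this corresponds to about $190$ individuals per group, and for $F=10^{-4}$ to about $1900$. With $K=2$, $n=100$ and $M=10^6$, the threshold of \citet{patterson2006} for PCA is $F\approx7\cdot10^{-5}$, while that of the MLE is $F\approx2\cdot10^{-3}$.

For other spectra, Theorem \ref{th:threshold} gives a computable necessary sample size. If $\mu$ is uniform on $[0.05,0.95]$, then $\theta_*\ge\int\vartheta\,d\mu>0.16$, so the MLE is inconsistent if $\lim nF\le0.08$. These numbers come from evaluating the limit theorems at finite sizes. They are not finite-sample guarantees.

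\section{Proofs of the Main Results}\label{sec:proof}

We first replace the profile likelihood by its expectation. Then we approximate the expectation by a limit problem in which a few individuals keep their binomial likelihood and all others are Gaussian. The theorems follow from an analysis of this problem.

Unless stated otherwise, $f<\infty$. The letters $c,C$ denote positive constants that do not depend on $N$ or $q$. Instead of $\err$, we mostly use
\[
\dist(q):=\tr\big(\Pi_0(I-\Pi_q)\big).
\]
By (A2), $c\dist(q)\le\err(q)\le C\dist(q)$ for large $N$. Since $\rank\Pi_q\le d=\rank\Pi_0$,
\begin{equation}\label{eq:dist}
\|\Pi_q(I-\Pi_0)\|_F^2=\tr\big(\Pi_q(I-\Pi_0)\big)\le\dist(q),
\end{equation}
with equality if $\Pi_q$ has rank $d$.

\subsection{The Expected Profile Likelihood}

We use two elementary facts about $\ell$. The first is strong concavity: $-\partial_c^2\ell(x,c)=x/c^2+(2-x)/(1-c)^2\ge2$. For $\alpha\in[\epsilon,1-\epsilon]$ and a genotype $X$, put
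\[
\sigma:=\sqrt{\alpha(1-\alpha)/2},\qquad Y:=\frac{X/2-\alpha}{\sigma},\qquad \varphi(u,X):=\ell(X,\alpha+\sigma u)-\ell(X,\alpha),
\]
where $u$ is restricted by $\alpha+\sigma u\in[0,1]$. Then
\begin{equation}\label{eq:concave}
\varphi'(0,X)=Y,\qquad\varphi''\le-\alpha(1-\alpha)\le-\kappa,\qquad\varphi(u,X)\le Yu-\kappa u^2/2 .
\end{equation}
Both $Y$ and $\mathcal I:=-\varphi''(0,X)$ are bounded. If $X\sim\Bin(2,\alpha)$, then $\E Y=0$ and $\E Y^2=\E\mathcal I=1$.

The second fact controls the boundary of the parameter space. Let $p\in[0,1]^K$, $v\in[0,1]$, $\eta\in[0,1)$ and $p':=(1-\eta)p+\eta v\one$. For $a\in\mathbb S^K$ and every matrix $B$ with $B\one=0$,
\begin{equation}\label{eq:shift}
\ell(x,\langle a,p'\rangle)\ge\ell(x,\langle a,p\rangle)+2\log(1-\eta),\qquad Bp'=(1-\eta)Bp.
\end{equation}
If $v=1/2$, the inequality remains true when $a$ on the left is replaced by any $a'\in\mathbb S^K$ with $\ell^1$-distance at most $\eta/2$ from $a$. With $v\in\{0,1\}$ and $b\in\mathbb S^K$, we can move $\langle b,p\rangle$ between two values $\beta,\beta'\in[\epsilon/2,1-\epsilon/2]$, using $\eta\le2|\beta-\beta'|/\epsilon$. We call this a \emph{shift}.

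Define the gain over a single population at marker $m$, and its mean, by
\[
\gamma_m(q):=\max_{p\in[0,1]^K}\sum_i\ell(X_{i,m},\langle q_i,p\rangle)-\max_{c\in[0,1]}\sum_i\ell(X_{i,m},c),\qquad \Lambda_N(q):=\frac1M\sum_m\E\gamma_m(q).
\]

\begin{lemma}\label{lem:ulln}
Let $\mathcal O_N\subseteq\mathcal Q$ be deterministic, closed and non-empty. Uniformly over all maximizers $\hat q$ of $\sum_m\gamma_m$ on $\mathcal O_N$, both $\Lambda_N(\hat q)$ and $M^{-1}\sum_m\gamma_m(\hat q)$ equal $\sup_{\mathcal O_N}\Lambda_N+o_P(1)$.
\end{lemma}

\begin{proof}
Let $g_m(q):=\max_p\sum_i(\ell(X_{i,m},\langle q_i,p\rangle)-\ell(X_{i,m},c^0_{i,m}))$. Then $\gamma_m(q)=g_m(q)-g_m(q^{\mathrm c})$, where $q^{\mathrm c}$ is a fixed matrix with identical rows.

The scores $s_{i,m}:=\partial_c\ell(X_{i,m},c^0_{i,m})$ are independent, centred and bounded. By strong concavity, $4g_m(q)$ is at most the squared length of the projection of $(s_{i,m})_i$ onto the span of $(c^0_{i,m})_i$ and the columns of $q$. This span has dimension at most $K+1$. By Hoeffding's inequality, the positive part $g_m(q)_+$ has a uniformly bounded exponential moment. Choosing $p=\alpha_m\one$ bounds $g_m(q)$ from below by a sum whose mean and variance are $O(NF|\xi_m|^2)$. Hence $\E g_m(q)^2\le C(1+|\xi_m|^4)$. By Chebyshev's inequality,
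\begin{equation}\label{eq:lln}
M^{-1}\textstyle\sum_m\gamma_m(q_N)-\Lambda_N(q_N)=o_P(1)\quad\text{for every deterministic sequence }q_N.
\end{equation}

From $e^y\le1+y+y^2e^{y_+}/2$ we obtain, for small $t>0$,
\[
\E e^{t(g_m(q)-\E g_m(q))}\le\exp\big(Ct^2(1+|\xi_m|^4)\big).
\]
So for each $\eta>0$ and each $q$, the probability that $\sum_m(g_m(q)-\E g_m(q))>\eta M$ is at most $e^{-c(\eta)M}$. There is a set of $e^{CN\log N}$ points that approximates every $q\in\mathcal Q$ within $N^{-2}$ in each row. By \eqref{eq:shift} with $v=1/2$, such an approximation changes $g_m$ by $O(1/N)$. A union bound, (A1) and Chebyshev's inequality for $q^{\mathrm c}$ give
\[
\sup_{q\in\mathcal Q}\big(M^{-1}\textstyle\sum_m\gamma_m(q)-\Lambda_N(q)\big)\le o_P(1).
\]
Combine this with \eqref{eq:lln} for a sequence that nearly maximizes $\Lambda_N$ on $\mathcal O_N$.
\end{proof}

We call a deterministic sequence $q_N$, possibly defined only along a subsequence, \emph{maximizing} if $\Lambda_N(q_N)-\sup_{\mathcal Q}\Lambda_N\to0$. By Lemma \ref{lem:ulln}, a non-negative quantity that tends to $0$ along every maximizing sequence tends to $0$ in probability at $\hat Q$. If it tends to $0$ along no maximizing sequence, then at $\hat Q$ it exceeds some $\delta>0$ with probability tending to one.

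\subsection{The Limit Problem}

\begin{definition}[State]
A \emph{state} $s=(b,a_1,\dots,a_n,B)$ consists of $b,a_1,\dots,a_n\in\mathbb S^K$, where $n\ge0$, and a matrix $B\in\R^{r\times K}$ with $B\one=0$. Let $S\succeq0$ be an $r\times r$ matrix. With $\alpha,X_j$ as in Notation \ref{not} and an independent $Z\sim\mathcal N(0,I+S)$, the \emph{value} of $s$ is
\[
G(s,S):=\E\max_{\substack{p\in[0,1]^K\\ \langle b,p\rangle=\alpha}}\bigg\{\sum_{j=1}^n\big(\ell(X_j,\langle a_j,p\rangle)-\ell(X_j,\alpha)\big)+\frac{\langle Z,Bp\rangle}{\sigma}-\frac{|Bp|^2}{2\sigma^2}\bigg\}.
\]
For $\theta=(\theta_1,\dots,\theta_d)$, let $\Psi(\theta)$ be the supremum of $G(s,\diag\theta)$ over all states with $r=d$.
\end{definition}

Let $D$ be the $(n+r)\times K$ matrix consisting of the rows $a_j-b$ followed by the rows of $B$. Its rank is at most $d$. Let the columns of $U$ be an orthonormal basis of its column space, and let $U_j$ be the $j$-th row of $U$. We write $U_{\mathrm G}$ for the last $r$ rows of $U$ and put
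\[
\Pi:=UU^\top,\qquad\Pi_{\mathrm G}:=U_{\mathrm G}U_{\mathrm G}^\top,\qquad\tilde Y:=(Y_1,\dots,Y_n,Z),\qquad w:=U^\top\tilde Y.
\]
In terms of $t:=U^\top Dp/\sigma$, the function to be maximized is
\begin{equation}\label{eq:obj}
\sum_{j\le n}\varphi(U_jt,X_j)+\langle Z,U_{\mathrm G}t\rangle-|U_{\mathrm G}t|^2/2,
\end{equation}
and $t$ ranges over a compact convex set containing $0$. By \eqref{eq:concave}, its Hessian is at most $-A$, where $A:=\kappa I+(1-\kappa)U_{\mathrm G}^\top U_{\mathrm G}$. At $t=0$, it has value $0$ and gradient $w$. Hence
\begin{equation}\label{eq:env}
\text{the maximum lies in }[0,\,w^\top A^{-1}w/2]\text{, and the maximizer satisfies }|t|\le2|w|/\kappa.
\end{equation}
We also need the function
\begin{equation}\label{eq:H}
H_\alpha(y,X):=\max_u\big\{\varphi(u,X)-(Y-y)u\big\}-y^2/2.
\end{equation}
Since $u$ is bounded,
\begin{equation}\label{eq:Hlip}
|H_\alpha(y,X)-H_\alpha(y',X)|\le C(1+|y|+|y'|)\,|y-y'|.
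\end{equation}
As $\varphi(\cdot,X)$ is maximal at $u=Y$, we have $H_\alpha(Y,X)=\varphi(Y,X)-Y^2/2$. Given $\alpha$, this has mean $\vartheta(\alpha)/2$.

\begin{lemma}[Properties of the value]\label{lem:value}
\leavevmode
\begin{itemize}
\item[(a)] $G$ depends on $(B,S)$ only through $B^\top B$ and $B^\top SB$, and is non-decreasing in the latter. For fixed $n$, it is continuous in $(b,a_1,\dots,a_n,B^\top B,B^\top SB)$.
\item[(b)] For $S'\succeq0$, we have $G(s,S+S')\le G(s,S)+\frac12\tr S'-\frac\kappa2\tr\big(S'(I-\Pi_{\mathrm G})\big)$.
\item[(c)] $\Psi$ is non-decreasing and Lipschitz. If $r\ge d$ and $\theta'$ is the vector of the $d$ largest eigenvalues of $S$, then $G(s,S)\le\Psi(\theta')$.
\item[(d)] $G(s,S)\le\frac12\rank\Pi+\frac12\tr(\Pi_{\mathrm G}S)+\sum_{j\le n}\E H_\alpha\big((\Pi\tilde Y)_j,X_j\big)$.
\item[(e)] If $\eta:=\sum_{j\le n}\Pi_{jj}$ is sufficiently small, then $G(s,S)\le\frac12\rank\Pi+\frac12\tr(\Pi_{\mathrm G}S)+C\eta^{3/2}$. The constants depend only on $K$, $\epsilon$ and a bound for $\|S\|$.
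\end{itemize}
\end{lemma}

\begin{proof}
(a) The maximum is a convex function of $B^\top Z\sim\mathcal N(0,B^\top B+B^\top SB)$, which gives the first claim. Continuity in the two matrices holds because $p$ is bounded. Continuity in $b$ and the $a_j$ follows from \eqref{eq:shift}, applied first with $v=1/2$ and then as a shift.

(b) Let $t^*$ maximize \eqref{eq:obj}. By strong concavity, adding $\langle z,t\rangle$ to \eqref{eq:obj} raises the maximum by at most $\langle z,t^*\rangle+z^\top A^{-1}z/2$. Take $z=U_{\mathrm G}^\top Z'$ with an independent $Z'\sim\mathcal N(0,S')$. The expected increase is at most $\frac12\tr(S'U_{\mathrm G}A^{-1}U_{\mathrm G}^\top)$. On an eigenvector of $\Pi_{\mathrm G}$ with eigenvalue $y\in[0,1]$, the matrix $U_{\mathrm G}A^{-1}U_{\mathrm G}^\top$ has the eigenvalue $y/(y+\kappa(1-y))\le1-\kappa(1-y)$.

(c) The first claim follows from (a) and (b). Since $\rank B\le d$, we can write $B=VB'$, where $V$ is an $r\times d$ matrix with orthonormal columns. By eigenvalue interlacing, $V^\top SV\preceq O^\top(\diag\theta')O$ for an orthogonal matrix $O$. By (a), replacing $(B,S)$ by $(OB',\diag\theta')$ does not decrease the value.

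(d) Let $y:=\Pi\tilde Y$ and $u:=Ut$. Subtracting $\langle\tilde Y-y,u\rangle=0$ from \eqref{eq:obj} gives
\[
\sum_{j\le n}\big(\varphi(u_j,X_j)-(Y_j-y_j)u_j\big)+\sum_{i>n}\big(y_iu_i-u_i^2/2\big)\le\frac{|y|^2}2+\sum_{j\le n}H_\alpha(y_j,X_j).
\]
Finally, $\E|y|^2=\E|w|^2=\rank\Pi+\tr(\Pi_{\mathrm G}S)$.

(e) The inequality $\log(1+z)\le z-z^2/2+z^3/3$ gives $\varphi(u,X_j)\le Y_ju-\mathcal I_ju^2/2+C|u|^3$. Let $R:=\sum_{j\le n}(\mathcal I_j-1)U_j^\top U_j$, so that $\|R\|\le C\eta$. By \eqref{eq:env}, the maximum of \eqref{eq:obj} is at most
\[
\tfrac12w^\top(I+R)^{-1}w+C\eta^{3/2}|w|^3\le\tfrac12|w|^2-\tfrac12w^\top Rw+C\eta^{3/2}(|w|^2+|w|^3).
\]
Given $\alpha$, the $X_j$ are independent and $\mathcal I_j-1$ is centred. Hence $\E(w^\top Rw)=\sum_{j\le n}\Pi_{jj}^2\,\E((\mathcal I_j-1)Y_j^2)=O(\eta^2)$. The moments of $w$ are bounded, which proves the claim.
\end{proof}

\begin{lemma}[Bounds for $\Psi$]\label{lem:bounds}
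We have $\theta_*>0$ and
\[
\Psi(\theta)\ge\frac12\sum_{j=1}^d\big(1+\max\{\theta_j,\theta_*\}\big).
\]
If $\theta_d\ge1/\kappa-1$, then $\Psi(\theta)=\frac12\sum_j(1+\theta_j)$.
\end{lemma}

\begin{proof}
We recall the classical calculation of the Bartlett correction. Put $v:=\alpha(1-\alpha)$ and $u:=(2n)^{-1}\sum_{j\le n}X_j-\alpha$. Then $\Dev_n$ is $4n$ times the expected Kullback--Leibler divergence of the Bernoulli law with mean $\alpha+u$ from that with mean $\alpha$. This divergence equals
\[
\frac{u^2}{2v}-\frac{(1-2\alpha)u^3}{6v^2}+\frac{(1-3v)u^4}{12v^3}+O(|u|^5).
\]
Given $\alpha$, the second, third and fourth moments of $u$ are $v/(2n)$, $v(1-2\alpha)/(2n)^2$ and $3v^2/(2n)^2+O(n^{-3})$. Hence
\[
\Dev_n=1+\frac1{12n}\int\frac{1-v}{v}\,d\mu+O(n^{-3/2}),
\]
and $\theta_*>0$.

Fix $0\le k\le d$ and $n\ge1$. Let $b$ be uniform on the first $K-k$ populations, and let the list of the $a_j$ contain each of the last $k$ vertices $n$ times. Let $B=zB_0$ with $z>0$, where the first $d-k$ rows of $B_0$ form a basis of the contrasts among the first $K-k$ populations and the other $k$ rows vanish. The maximization splits into $k$ binomial problems and one Gaussian problem. As $z\to\infty$, the value tends to $\frac k2\Dev_n+\frac12\sum_{j\le d-k}(1+\theta_j)$. Optimizing over $n$ and $k$ proves the lower bound.

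Now take any state with $r=d$, and let $y_l$ be the eigenvalues of $U_{\mathrm G}^\top U_{\mathrm G}$. By \eqref{eq:env} and the singular value decomposition of $U_{\mathrm G}$, there are orthonormal vectors $v_l\in\R^d$ with
\[
G(s,\diag\theta)\le\frac12\sum_l\frac{1+y_l\theta_l'}{y_l+\kappa(1-y_l)},\qquad\theta'_l:=v_l^\top(\diag\theta)v_l\ge\theta_d.
\]
If $\kappa(1+\theta_d)\ge1$, the $l$-th fraction is at most $1+\theta_l'$. The sum is then at most $\sum_j(1+\theta_j)$.
\end{proof}

\subsection{Reduction to the Limit Problem}

Let $\omega_N$ be the Wasserstein-1 distance between the empirical distribution in (A3) and its limit, so that $\omega_N\to0$. Fix integers $n_N\to\infty$ with $n_N(N^{-1/2}+\omega_N)\to0$. Given a sequence $q=q_N$, we call sets $J=J_N\subseteq\{1,\dots,N\}$ \emph{admissible} if $|J|\le n_N$ for large $N$ and $\max_{i\notin J}h_i(q)\to0$. Since the leverages sum to at most $d$, the $n_N$ individuals with the largest leverages always form an admissible set.

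Let $s(q,J)$ be the state with $b=\bar q$, with the $a_j$ given by the rows $q_j$, $j\in J$, and with $B$ given by the rows of $\tilde q$ outside $J$. Up to the order of the rows, its matrix $D$ is $\tilde q$ and its projection $\Pi$ is $\Pi_q$. For an $N\times N$ matrix, a superscript $J$ means that the rows and columns in $J$ are deleted. The matrix $\Theta_N$ has rank at most $d$ and entries $O(1/N)$. Hence, for admissible $J$,
\begin{equation}\label{eq:trace}
\tr\Theta_N^J=\sum_j\theta_j+o(1),\qquad\tr(\Pi_{\mathrm G}\Theta_N^J)=\tr(\Pi_q\Theta_N)+o(1)\le\sum_j\theta_j-\theta_d\dist(q)+o(1).
\end{equation}

\begin{lemma}[Reduction]\label{lem:red}
For every sequence $q=q_N$ and all admissible $J$,
\[
\Lambda_N(q)=G\big(s(q,J),\Theta_N^J\big)+o(1).
\]
\end{lemma}

\begin{proof}
Choose a marker uniformly at random and drop its index, so that $\Lambda_N(q)=\E\gamma(q)$. Let $Y=(Y_i)_{i\le N}$ be its genotypes, standardized with its ancestral frequency $\alpha$. Given the marker, the $Y_i$ are independent and bounded, with means $\sqrt{2F}\langle q_i^0,\xi\rangle$. Their variances, and the means of the $\mathcal I_i$, are $1+O(\sqrt F|\xi|)$.

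Let $U$ belong to the state $s(q,J)$, with rows indexed by the individuals. For $p\in[0,1]^K$, put $t_0:=\sqrt N(\langle\bar q,p\rangle-\alpha)/\sigma$ and $t:=U^\top\tilde qp/\sigma$. The log-likelihood ratio of $p$ against $\alpha\one$ is
\[
\Phi(p)=\Phi_J(p)+\sum_{i\notin J}\varphi\big(N^{-1/2}t_0+U_it,X_i\big),\qquad\Phi_J(p):=\sum_{j\in J}\big(\ell(X_j,\langle q_j,p\rangle)-\ell(X_j,\alpha)\big).
\]

\emph{Step 1: Localization.} The columns of $(N^{-1/2}\one,U)$ are orthonormal. By (A3) and $NF=O(1)$, the vector $(N^{-1/2}\one,U)^\top Y$ is therefore bounded in $L^4$. By \eqref{eq:concave}, as in \eqref{eq:env}, all maxima in this proof are bounded in $L^2$, and all maximizers satisfy $|(t_0,t)|=O_P(1)$. It thus suffices to compare the maxima in probability, and we may restrict $(t_0,t)$ to a fixed ball.

\emph{Step 2: Quadratic expansion.} Put $W_0:=N^{-1/2}\sum_{i\notin J}Y_i$ and $W:=\sum_{i\notin J}U_i^\top Y_i$. Since $\max_{i\notin J}|U_i|\to0$, the third-order terms in the sum over $i\notin J$ tend to $0$ uniformly on the ball. For the same reason, Chebyshev's inequality allows us to replace $\mathcal I_i$ by $1$ in the second-order terms. The mixed term in $t_0$ and $t$ vanishes in the limit, because
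\begin{equation}\label{eq:sumU}
\Big|\sum_{i\notin J}U_i\Big|=\Big|\sum_{j\in J}U_j\Big|\le\sqrt{|J|}.
\end{equation}
Hence, uniformly on the ball,
\[
\Phi(p)=W_0t_0-t_0^2/2+\Phi_J(p)+\langle W,t\rangle-|U_{\mathrm G}t|^2/2+o_P(1).
\]

\emph{Step 3: The intercept.} A shift with $\eta=O(N^{-1/2})$ moves $t_0$ between any two bounded values. By \eqref{eq:shift}, it multiplies $t$ by $1-\eta$ and lowers $\Phi_J$ by at most $O(|J|N^{-1/2})=o(1)$. Shifting to $t_0=0$ for an upper bound, and from $t_0=0$ to $t_0=W_0$ for a lower bound, we get $\max\Phi=W_0^2/2+V(\alpha,X_J,W)+o_P(1)$, where
\[
V(\alpha,X_J,W):=\max_{p:\,\langle\bar q,p\rangle=\alpha}\big\{\Phi_J(p)+\langle W,t\rangle-|U_{\mathrm G}t|^2/2\big\}.
\]
The corresponding maximum for a single population is $W_0^2/2+o_P(1)$. Thus $\gamma(q)=V(\alpha,X_J,W)+o_P(1)$.

\emph{Step 4: Coupling.} Couple $(\alpha,\xi)$ with $(\alpha',\xi')\sim\mu\otimes\mathcal N(0,\Sigma)$ at expected distance $\omega_N$, and condition on both pairs. Then $X_J$ and $W$ are independent. We can couple $X_J$ with independent $\Bin(2,\alpha')$ variables $X'_J$ such that they differ with probability at most $C|J|(|\alpha-\alpha'|+\sqrt F|\xi|)$. The expectation of this bound tends to $0$.

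By Lindeberg's theorem, the law of the conditionally centred $W$ approaches $\mathcal N(0,U_{\mathrm G}^\top U_{\mathrm G})$, uniformly for bounded $\xi$. We can therefore couple it with $U_{\mathrm G}^\top Z_0$ up to $o_P(1)$, where $Z_0$ is standard normal and independent of $(\alpha',\xi',X'_J)$. By \eqref{eq:sumU}, the conditional mean of $W$ is $\sqrt{2F}\,U_{\mathrm G}^\top(\tilde q^0\xi')_{J^c}+o_P(1)$. So
\[
W=U_{\mathrm G}^\top Z+o_P(1),\qquad Z:=Z_0+\sqrt{2F}(\tilde q^0\xi')_{J^c}\sim\mathcal N(0,I+\Theta_N^J),
\]
and $Z$ is independent of $(\alpha',X'_J)$. Finally, shifts between $\alpha$ and $\alpha'$ show that replacing $\alpha$ by $\alpha'$ changes $V$ by $O_P((|J|+1)\,\omega_N)=o_P(1)$. Hence $\gamma(q)=V(\alpha',X_J',U_{\mathrm G}^\top Z)+o_P(1)$. The expectation of the leading term is $G(s(q,J),\Theta_N^J)$.
\end{proof}

\begin{proposition}[Variational formula]\label{prop:var}
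We have $\sup_{\mathcal Q}\Lambda_N\to\Psi(\theta)$. Consequently, $(\hat L_K-\hat L_1)/M\to\Psi(\theta)$ in probability.
\end{proposition}

\begin{proof}
The upper bound follows from Lemma \ref{lem:red} and Lemma \ref{lem:value}(c). For the lower bound, fix a state $s$ with $r=d$. Let the columns of $V\in\R^{N\times d}$ be the leading orthonormal eigenvectors of $\tilde q^0\Sigma(\tilde q^0)^\top$. Then $V^\top\one=0$, the rows $V_i$ are $O(N^{-1/2})$, and $V^\top\Theta_NV\to\diag\theta$. Put $b_N:=(1-N^{-1/4})b+N^{-1/4}\one/K$ and
\[
q_j:=a_j\quad(j\le n),\qquad q_i:=b_N+V_iB\quad(i>n).
\]
For large $N$ we have $q\in\mathcal Q$, and $\bar q=b_N+O(1/N)$. The columns of $\tilde q$ lie in the span of $e_1,\dots,e_n$, $\one$ and the columns of $V$. Hence $h_i(q)=O(1/N)$ for $i>n$, and $J=\{1,\dots,n\}$ is admissible. The matrix $B_N$ of the state $s(q,J)$ satisfies $B_N^\top B_N\to B^\top B$ and $B_N^\top\Theta_N^JB_N\to B^\top(\diag\theta)B$. By Lemmas \ref{lem:red} and \ref{lem:value}(a), $\Lambda_N(q)\to G(s,\diag\theta)$. The last claim follows from Lemma \ref{lem:ulln}.
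\end{proof}

\subsection{The Sharp Threshold}

\begin{proof}[Proof of Theorem \ref{th:threshold}]
For $z\ge0$ let $\Delta(z):=\Psi(z\lambda_1,\dots,z\lambda_d)-\frac12\sum_j(1+z\lambda_j)$. By Lemma \ref{lem:value}(b) and (c), $\Delta$ is non-increasing and continuous. By Lemma \ref{lem:bounds}, it is non-negative, it is positive for $z\lambda_d<\theta_*$, and it vanishes for $z\lambda_d\ge1/\kappa-1$. Therefore
\begin{equation}\label{eq:fc}
f_c:=\min\{z\ge0:\Delta(z)=0\}
\end{equation}
satisfies the stated bounds.

\emph{The case $f_c<f<\infty$.} Take any sequence $q$ and admissible sets $J$. Apply Lemma \ref{lem:value}(b) with $S=(f_c/f)\Theta_N^J$ and $S'=(1-f_c/f)\Theta_N^J$. By Lemma \ref{lem:value}(c) and $\Delta(f_c)=0$, we have $G(s(q,J),S)\le\frac12\sum_j(1+f_c\lambda_j)+o(1)$. With Lemma \ref{lem:red} and \eqref{eq:trace}, this gives
\[
\Lambda_N(q)\le\frac12\sum_j(1+\theta_j)-\frac\kappa2(f-f_c)\lambda_d\dist(q)+o(1).
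\]
The first term is $\Psi(\theta)$. By Proposition \ref{prop:var}, $\dist(q)\to0$ along every maximizing sequence.

\emph{The case $f=\infty$.} Let $\hat c:=\hat Q\hat P$, and let $\mathbf s=(s_{i,m})$ be the matrix of the scores from the proof of Lemma \ref{lem:ulln}. By strong concavity and $\rank(\hat c-c^0)\le2K$,
\[
0\le L(\hat Q,\hat P)-L(q^0,p^0)\le\sqrt{2K}\,\|\mathbf s\|\,\|\hat c-c^0\|_F-\|\hat c-c^0\|_F^2.
\]
An $N\times M$ matrix with independent, centred and uniformly bounded entries has operator norm $O_P(\sqrt M+\sqrt N)$ \citep[Theorem 4.4.5]{vershynin2018}. Hence $\|\hat c-c^0\|_F^2=O_P(M)$. On the other hand, projecting onto the orthogonal complement of the columns of $\hat Q$ gives
\[
\|\hat c-c^0\|_F^2\ge F\kappa\sum_m|(I-\Pi_{\hat Q})\tilde q^0\xi_m|^2\ge cFMN\err(\hat Q),
\]
because $M^{-1}\sum_m\xi_m\xi_m^\top\to\Sigma\succ0$. So $\err(\hat Q)=O_P(1/(NF))$, which tends to $0$.

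\emph{The case $f<f_c$.} If $\max_ih_i(q)\to0$, then $J=\emptyset$ is admissible. By Lemma \ref{lem:red}, Lemma \ref{lem:value}(d) and \eqref{eq:trace},
\[
\limsup\Lambda_N(q)\le\frac12\sum_j(1+\theta_j)=\Psi(\theta)-\Delta(f)<\Psi(\theta).
\]
Such a sequence is not maximizing. Hence $\max_ih_i(\hat Q)$ exceeds a positive constant with probability tending to one. By \eqref{eq:dist},
\[
\sqrt{\dist(q)}\ge|\Pi_q(I-\Pi_0)e_i|\ge\sqrt{h_i(q)}-\sqrt{h_i(q^0)}.
\]
Since $h_i(q^0)=O(1/N)$, the error is bounded away from $0$ as well.
\end{proof}

\subsection{A Sharp Likelihood Inequality}

Lemma \ref{lem:value}(d) splits the value into contributions of single individuals. If individual $j$ has leverage $x=\Pi_{jj}$, then $(\Pi\tilde Y)_j$ is $xY_j$ plus a sum of independent terms whose squared coefficients add up to $x(1-x)$. We show that the contribution per unit of leverage is largest at $x=1$.

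\subsubsection{Allele frequency one half}

For $\alpha=1/2$ we have $Y=\sqrt2(X-1)$. Substituting $\sqrt2u$ for $u$ in \eqref{eq:H} shows that $H_{1/2}(\sqrt2\tau,X)$ equals $\psi_1(-\tau)$, $\psi_0(\tau)$, $\psi_1(\tau)$ for $X=0,1,2$, respectively, where
\begin{align*}
\psi_1(\tau)&:=\max_{|u|\le1}\{2\log(1+u)-2(1-\tau)u\}-\tau^2=\begin{cases}-2\log(1-\tau)-2\tau-\tau^2,&\tau\le1/2,\\ \rho-(1-\tau)^2,&\tau\ge1/2,\end{cases}\\
\psi_0(\tau)&:=\max_{|u|\le1}\{\log(1-u^2)+2\tau u\}-\tau^2=R-1-\log\frac{1+R}2-\tau^2,
\end{align*}
and $R:=\sqrt{1+4\tau^2}$. The two maxima are convex in $\tau$, so $\psi_0''\ge-2$ and $\psi_1''\ge-2$. Moreover,
\begin{equation}\label{eq:psider}
\psi_1'(\tau)=\frac{2\tau^2}{1-\tau}\quad(\tau\le1/2),\qquad\psi_0'(\tau)=-2\tau\,\frac{R-1}{R+1}.
\end{equation}
In particular, $\psi_1\le0$ on $(-\infty,0]$, and $\psi_0$ is even, non-positive and decreasing in $|\tau|$. On $[0,1/2]$ we have $\psi_1(\tau)=\sum_{k\ge3}2\tau^k/k$.

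The proof uses trigonometric majorants. The decimal numbers below are rounded values of explicit elementary functions at the indicated points.

\begin{lemma}\label{lem:major}
Let $T(\tau):=\big(5(1-\cos5\tau)+13(5\tau-\sin5\tau)\big)/200$. For all $x\ge0$ and $z\in\R$,
\[
\psi_1(x+z)+\psi_0(z)\le T(x+z).
\]
\end{lemma}

\begin{proof}
If $x+z<0$, then $|z|\ge|x+z|$. So it suffices to show that $T\ge\psi_1$ on $[0,\infty)$, and that $g(y):=T(-y)-\psi_1(-y)-\psi_0(y)\ge0$ for $y\ge0$.

On $[1/2,\infty)$, we have $(T-\psi_1)''\ge2-\sqrt{194}/8>1/4$. At $\tau=0.7$, the function $T-\psi_1$ has value $0.00242$ and derivative $-0.0145$. Its minimum on $[1/2,\infty)$ is therefore at least $0.0024-2\cdot0.015^2>0$.

On $(0,1/2]$, the ratio $\psi_1(\tau)/\tau^3$ increases. The ratio $T(\tau)/\tau^3$ decreases, because $(1-\cos u)/u^2$ and $(u-\sin u)/u^3$ are positive and decreasing on $(0,2\pi)$. The inequality at $1/2$ thus extends to $[0,1/2]$.

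For $0\le y\le0.2$ and $u=5y$, we have $200\,T(-y)\ge5(u^2/2-u^4/24)-13u^3/6\ge0$, so $g(y)\ge0$. For $0.2\le y\le0.6$, we have $T''(-y)=(5\cos5y-13\sin5y)/8\le0$, so $g''\le4$. On an interval of length $0.1$, the function $g$ therefore lies at most $4\cdot0.1^2/8=0.005$ below its chord. The values
\[
\begin{array}{c|rrrrr}
y&0.2&0.3&0.4&0.5&0.6\\\hline
T(-y)&0.0012&-0.0094&-0.0355&-0.0786&-0.1361\\
\psi_1(-y)+\psi_0(y)&-0.0054&-0.0184&-0.0436&-0.0849&-0.1456
\end{array}
\]
show that $g>0.006$ at the grid points. Hence $g>0$ on $[0.2,0.6]$. Finally, $T'\le(65+5\sqrt{194})/200<0.68$. For $y\ge0.6$, \eqref{eq:psider} then gives $g'(y)\ge-0.68+0.45+0.26>0$.
\end{proof}

\begin{lemma}\label{lem:half}
Let $X_i\sim\Bin(2,1/2)$ and $Z\sim\mathcal N(0,1)$ be independent. Let $0<x<1$, $g\ge0$ and $\sum_iw_i^2+g=x(1-x)$, and put $\zeta:=\sum_iw_i(X_i-1)+\sqrt{g\log2}\,Z$. Then
\[
\E\big(\psi_1(x+\zeta)+\psi_0(\zeta)\big)\le\rho x-c(x),
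\]
where $c(x)$ depends only on $x$ and is bounded below by a positive constant on each compact subset of $(0,1)$.
\end{lemma}

\begin{proof}
The variable $\zeta$ is symmetric, with characteristic function
\[
\chi(\omega)=e^{-\omega^2g\log(2)/2}\prod_i\cos^2(\omega w_i/2),\qquad|w_i|\le1/2.
\]
The function $-2\log(\cos u)/u^2$ increases on $(0,\pi/2)$ and is at least $1$. Moreover, $-2\log\cos(5/4)=2.3083<9.25/4$ and $1/2<\log2<9.25\cdot2/25$. It follows that
\begin{equation}\label{eq:cf}
0\le\chi(\pi)\le e^{-\pi^2x(1-x)/4},\qquad\chi(5)\ge e^{-9.25x(1-x)}.
\end{equation}

\emph{The case $x\ge0.55$.} We have $\psi_1(\tau)\le\rho\sin^2(\pi\tau/2)$ for all $\tau$. For $\tau\ge1/2$, this follows from $\rho\pi^2/4<1$. It extends to $(0,1/2]$, since there $\psi_1(\tau)/\tau^2$ increases and $\sin^2(\pi\tau/2)/\tau^2$ decreases. For $\tau\le0$, it is trivial. Put $y:=2x-1$. Euler's product for the sine gives
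\[
\frac{\sin(\pi y/2)}y=\prod_{k\ge1}\Big(1+\frac{1-y^2}{4k^2-1}\Big)\le e^{(1-y^2)/2}.
\]
Using $\psi_0\le0$ and \eqref{eq:cf}, the expectation is at most
\[
\frac\rho2\big(1+\chi(\pi)\sin(\pi y/2)\big)\le\frac\rho2\Big(1+y\,e^{-(\pi^2/16-1/2)(1-y^2)}\Big)<\frac\rho2(1+y)=\rho x.
\]

\emph{The case $x\le0.55$.} By Lemma \ref{lem:major}, the expectation is at most
\[
\E T(x+\zeta)=\frac{5+65x-\chi(5)A_1(x)}{200},\qquad A_1(x):=5\cos5x+13\sin5x.
\]
We claim that $\chi(5)A_1(x)\ge5-12x$. This gives the bound $0.385x<\rho x$ and completes the proof.

On $[0,0.55]$, the function $A_1$ is positive and concave. So the claim is trivial for $x\ge5/12$. For $x<5/12$ it suffices, by \eqref{eq:cf}, to show that $A_1(x)\ge A_2(x):=(5-12x)e^{9.25x(1-x)}$. Both $\log A_1$ and $\log A_2$ are concave. On an interval, it is therefore enough that $\log A_1$ lies above one tangent line of $\log A_2$ at both endpoints. This holds on the following three intervals:
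\[
\begin{array}{c|c|c|c}
\text{interval}&\text{tangent at}&\exp(\text{tangent})\text{ at the endpoints}&A_1\text{ at the endpoints}\\\hline
{[0,\,0.1]}&0&5,\ \ 9.92&5,\ \ 10.62\\
{[0.1,\,0.3]}&0.2&10.40,\ \ 12.54&10.62,\ \ 13.32\\
{[0.3,\,5/12]}&0.3&9.77,\ \ 5.53&13.32,\ \ 8.88
\end{array}
\]
The two values $5$ are exact.
\end{proof}

\begin{remark}
Lemma \ref{lem:half} with $g=0$ and the proof of Lemma \ref{lem:value}(d) give a finite-sample inequality. Suppose that the success probabilities of independent $\Bin(2,1/2)$ variables are fitted in a $k$-dimensional affine space through the truth. Then the expected maximal log-likelihood ratio is at most $k\log2$, and equality holds if $k$ observations are fitted freely. For the logistic link, bounds that hold for all designs were obtained by \citet{chardon2026}.
\end{remark}

\subsubsection{Allele frequencies near one half}

\begin{proposition}\label{prop:key}
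There are absolute constants $\delta_0,c>0$ such that the following holds whenever $|\alpha-1/2|\le\delta_0$ and $|\beta-\rho|\le\delta_0$. Let $X,X_1,X_2,\ldots\sim\Bin(2,\alpha)$ and $Z\sim\mathcal N(0,1)$ be independent. Let $x\in[0,1]$, $g\ge0$, $\sum_iw_i^2+g=x(1-x)$ and $\zeta:=\sum_iw_iY_i+\sqrt{(1+\beta)g}\,Z$. Then
\[
\E H_\alpha(xY+\zeta,X)\le x\,\vartheta(\alpha)/2-c\,x(1-x).
\]
\end{proposition}

\begin{proof}
We may assume that $\alpha\in[0.4,0.6]$ and that $\vartheta(\alpha)$ and $\beta$ lie in $[0.3,0.4]$. All constants are then absolute. We have $x(1-x)\le\E\zeta^2\le2x(1-x)$ and $\E|\zeta|^3\le C(x(1-x))^{3/2}$. Let $k(y):=H_\alpha(y,X)+y^2/2$ be the maximum in \eqref{eq:H}. It is Lipschitz in $y$, so the local expansions below, which have cubic remainders, hold globally.

\emph{Small $x$.} For small $y$, the maximizer in \eqref{eq:H} is close to $0$, and $k(y)=y^2/(2\mathcal I)+O(|y|^3)$. At $\alpha=1/2$ we have $\mathcal I=1$ for every genotype. Hence $H_\alpha(y,X)\le C\delta_0y^2+C|y|^3$, and the expectation is at most $C\delta_0x+Cx^{3/2}$. This proves the claim for $x\le x_0$ if $x_0$ and $\delta_0$ are small.

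\emph{Large $x$.} We have $k(Y+z)=\max_u\{\varphi(u,X)+zu\}$. For $X\in\{0,2\}$, the function $\varphi$ is maximal at the endpoint $u=Y$ and has non-zero slope there. So the maximizer stays at $Y$ for small $z$. For $X=1$, the maximum is interior and $-\varphi''(Y,1)=8\sigma^2$. Hence
\[
H_\alpha(Y+z,X)=H_\alpha(Y,X)-\frac{z^2}2+1_{\{X=1\}}\frac{z^2}{16\sigma^2}+O(|z|^3).
\]
Take $z=\zeta-(1-x)Y$. Since $\zeta$ is independent of $X$ and $\mathbb P(X=1)=4\sigma^2$, the expectation is
\[
\frac{\vartheta(\alpha)}2-\frac{\E\zeta^2}4+O\big((1-x)^{3/2}\big)\le\frac{x\vartheta(\alpha)}2-\frac{1-x}{20}+O\big((1-x)^{3/2}\big).
\]
This proves the claim for $x\ge1-x_0$ if $x_0$ is small. We now fix $x_0$.

\emph{Intermediate $x$.} For $(\alpha,\beta)=(1/2,\rho)$, the variable $\zeta/\sqrt2$ is the one in Lemma \ref{lem:half}. By symmetry, our expectation is half of the expectation in that lemma. So it is at most $x\rho/2-c_0$ on $[x_0,1-x_0]$, for some $c_0>0$.

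It remains to show that the expectation is continuous at $(1/2,\rho)$, uniformly in $x$, $g$ and $(w_i)$. Couple each genotype, independently, with a $\Bin(2,1/2)$ variable from which it differs with probability at most $2|\alpha-1/2|$. The differences of the standardized genotypes are independent and centred, with variance $O(|\alpha-1/2|)$. Hence the two versions of $xY+\zeta$ are uniformly close in $L^2$. Writing \eqref{eq:H} as a maximum over $\alpha+\sigma u\in[0,1]$ shows that $|H_\alpha(y,X)-H_{1/2}(y,X)|\le C|\alpha-1/2|(1+|y|)$. Together with \eqref{eq:Hlip} and the bounded fourth moments of $\zeta$, this gives the continuity. Decreasing $\delta_0$ completes the proof.
\end{proof}

\subsection{The Exact Threshold}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Since $\vartheta'(1/2)=0$, we may decrease $\delta_0$ so that $|\theta_c-\rho|\le\delta_0$. Consider any state, with $S=\theta_cI$. As $\Pi$ is a projection, $\sum_{i\ne j}\Pi_{ji}^2=\Pi_{jj}(1-\Pi_{jj})$. Given $\alpha$, Proposition \ref{prop:key} with $\beta=\theta_c$ therefore applies to each $(\Pi\tilde Y)_j$. We integrate over $\mu$ and use Lemma \ref{lem:value}(d) with $\tr\Pi_{\mathrm G}=\rank\Pi-\sum_{j\le n}\Pi_{jj}$. The result is
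\[
G(s,\theta_cI)\le\frac{1+\theta_c}2\rank\Pi-c\sum_{j\le n}\Pi_{jj}(1-\Pi_{jj}).
\]

(i) Let $\Theta_+$ and $\Theta_-$ be the positive and negative parts of $\Theta_N-\theta_cI$. Then $\Theta_N^J\preceq\theta_cI+\Theta_+^J$. By Lemma \ref{lem:red} and Lemma \ref{lem:value}(a) and (b), for every sequence $q$ and admissible $J$,
\begin{equation}\label{eq:main}
\Lambda_N(q)\le\frac{1+\theta_c}2\rank\Pi_q+\frac12\sum_{j=1}^d(\theta_j-\theta_c)_+-c\sum_{i\in J}h_i(q)(1-h_i(q))+o(1).
\end{equation}
By Proposition \ref{prop:var}, $\Psi(\theta)\le\frac12\sum_j(1+\max\{\theta_j,\theta_c\})$. Lemma \ref{lem:bounds} gives the reverse inequality, because $\theta_*\ge\Dev_1-1=\theta_c$. The same argument applies directly to states with $r=d$ and $S=\diag(z\lambda_1,\dots,z\lambda_d)$, for every $z\ge0$. Now (i) follows from \eqref{eq:fc} and Proposition \ref{prop:var}.

(ii) Let $q$ be a maximizing sequence. By \eqref{eq:main}, $\rank\Pi_q=d$ for large $N$, and $\max_ih_i(q)(1-h_i(q))\to0$. Hence $J':=\{i:h_i(q)>1/2\}$ has bounded size and is admissible, and the leverages in $J'$ tend to $1$. Passing to a subsequence, let $k':=|J'|$ be constant. For $i\in J'$ we have $|\Pi_qe_i-e_i|^2=1-h_i(q)\to0$. Therefore
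\[
\Pi_q=\sum_{i\in J'}e_ie_i^\top+\Pi'+o(1)
\]
in operator norm, where $\Pi'$ is a projection of rank $d-k'$.

Apply Lemma \ref{lem:value}(d) to $s(q,J')$. For $j\in J'$ we have $(\Pi\tilde Y)_j-Y_j\to0$ in $L^2$. By \eqref{eq:Hlip}, each of the $k'$ terms involving $H_\alpha$ tends to $\theta_c/2$. With Lemma \ref{lem:red} and \eqref{eq:trace},
\[
2\Lambda_N(q)\le d+\tr(\Pi'\Theta_N)+k'\theta_c+o(1)=d(1+\theta_c)+\tr\big(\Pi'(\Theta_+-\Theta_-)\big)+o(1).
\]
Since $2\Lambda_N(q)=d(1+\theta_c)+\tr\Theta_++o(1)$, we obtain
\[
\tr\big((I-\Pi')\Theta_+\big)+\tr(\Pi'\Theta_-)\to0.
\]
The spectrum of $\Theta_N-\theta_cI$ stays away from $0$. So $\Theta_+\succeq c\,\Pi^>$ and $\Theta_-\succeq c(I-\Pi^>)$, and the left side is at least $c\|\Pi'-\Pi^>\|_F^2$. Hence $\Pi'-\Pi^>\to0$ and $k'=k$. This proves (ii), with $\hat J$ consisting of the $k$ individuals with the largest leverages.

(iii) Now $k=d$ and $\Pi^>=0$. Every column $v$ of $\tilde q$ satisfies $v=\Pi_qv$. By (ii), $\sum_{i\notin J'}v_i^2=o(|v|^2)$. Since $\sum_{i\in J'}v_i^2\le d$, it follows that $\sum_{i\notin J'}|q_i-\bar q|^2\to0$.

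Along a subsequence, $\bar q$ and the rows $q_i$, $i\in J'$, converge to some $b$ and $a_1,\dots,a_d$. By Lemmas \ref{lem:red} and \ref{lem:value}(a), the state $(b,a_1,\dots,a_d,0)$ has the value $d(1+\theta_c)/2=d\Dev_1/2$. This is the value obtained by fitting $d$ genotypes without any constraint. Hence, for $\mu$-almost every $\alpha$ and every $x\in\{0,2\}^d$, there is $p\in[0,1]^K$ with $\langle b,p\rangle=\alpha$ and $\langle a_j,p\rangle=x_j/2$ for all $j$.

Choosing $x_j\ne x_l$ shows that the supports of $a_j$ and $a_l$ are disjoint. Choosing $x=0$ shows that the supports do not cover all $K$ populations, because $\alpha>0$. So the $a_j$ are $K-1$ distinct vertices.
\end{proof}

\subsection{Consistent Estimators below the Threshold}

\begin{proof}[Proof of Theorem \ref{th:local}]
(i) Fix a small $\delta\in(0,1)$. If $\dist(q)<\delta$, then $\Pi_q$ has rank $d$, so it depends continuously on $q$. Hence $\{\dist<\delta\}$ is open in $\mathcal Q$. Let $\mathcal O_N$ be its closure, and let $(\check Q,\check P)$ maximize $L$ on $\mathcal O_N\times[0,1]^{K\times M}$.

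For $q\in\mathcal O_N$, the range of $\Pi_q$ is contained in the range of a limit of projections $\Pi_{q'}$ with $\dist(q')<\delta$. By \eqref{eq:dist}, $\|\Pi_q(I-\Pi_0)\|_F^2\le\min\{\delta,\dist(q)\}$. For admissible $J$ we have $\sum_{j\in J}h_j(q^0)\to0$, and therefore
\[
\sum_{j\in J}h_j(q)\le\min\{\delta,\dist(q)\}+o(1).
\]
By Lemma \ref{lem:red}, Lemma \ref{lem:value}(e) and \eqref{eq:trace}, uniformly on $\mathcal O_N$,
\[
\Lambda_N(q)\le\frac12\sum_j(1+\theta_j)-\Big(\frac{\theta_d}2-C\sqrt\delta\Big)\dist(q)+o(1).
\]
We choose $\delta$ such that the bracket is positive. For the state $s(q^0,\emptyset)$, the range of $t$ contains a ball of radius $c\sqrt N$, by (A2). So Lemma \ref{lem:red} gives $\Lambda_N(q^0)\to\frac12\sum_j(1+\theta_j)$. By Lemma \ref{lem:ulln}, $\dist(\check Q)\to0$ in probability. In particular, with probability tending to one, $\check Q$ lies in the open set $\{\dist<\delta\}$, and then $(\check Q,\check P)$ is a local maximizer of $L$.

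(ii) Let $\mathcal E:=X-2c^0$, $\mathcal C:=I-\one\one^\top/N$ and $v:=\int2\alpha(1-\alpha)\,d\mu$. The centred genotype matrix is $\mathcal CX=2\tilde q^0p^0+\mathcal C\mathcal E$. By (A3), $4M^{-1}\tilde q^0p^0(\tilde q^0p^0)^\top=v\Theta_N+o(1)$ in operator norm. The matrix $M^{-1}\mathcal E\mathcal E^\top$ has expectation $vI+o(1)$. By Bernstein's inequality on a $1/4$-net of the unit sphere, it deviates from its expectation by $O_P(\sqrt{N/M})$. Since $\tilde q^0p^0$ has rank at most $d$ and norm $O(\sqrt M)$, we have $\E\|\tilde q^0p^0\mathcal E^\top\|_F^2=O(MN)$. Altogether,
\[
M^{-1}\mathcal CXX^\top\mathcal C=v(\mathcal C+\Theta_N)+o_P(1).
\]
The $d$ leading eigenvectors of $\mathcal C+\Theta_N$ span the range of $\Pi_0$, and the spectral gap tends to $\theta_d>0$. The claim follows from the theorem of \citet{davis1970}.
\end{proof}

\section{Discussion}

For weakly differentiated populations, individuals and markers are not interchangeable for the MLE. Once $M\gg N\log N$, its consistency is decided by $NF$, the sampling design and the frequency spectrum. Below the threshold, additional markers only make it more certain that a wrong solution has the highest likelihood.

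This has two practical consequences within the setting of Assumption \ref{ass}. First, an inferred population that is represented by a single individual need not indicate an outlier or a misspecified model. By Theorem \ref{th:exact}, it can arise among exchangeable individuals. Second, software computes local maxima, and it is common to keep the run with the highest likelihood. By Theorems \ref{th:threshold} and \ref{th:local}, a sufficiently thorough search of this kind discards a consistent solution when $0<f<f_c$. The leverages offer a simple diagnostic, since they are of order $1/N$ at the truth, whereas the largest one stays of order one at an inconsistent MLE. We make no claim about which local maximum a particular algorithm reaches.

Several questions remain open. We have not treated the critical case $f=f_c$, and we have not computed a numerical value of $\delta_0$. For general spectra, the threshold is characterized by \eqref{eq:fc}, but we do not know whether it equals the lower bound $\theta_*/\lambda_d$. It would also be useful to cover rare variants, linked markers, the regime in which $M$ is of order $N$, and weak substructure within strongly differentiated populations.

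\end{document}
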